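\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\op}{\mathrm{op}}

\begin{document}
\title{Restricted Boltzmann Machines Learn Beyond SVD:\\ Maximum Likelihood with Extensively Many Hidden Units}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Restricted Boltzmann Machine (RBM) is expected to learn individual features of its data, and not only the subspace that a singular value decomposition (SVD) would find. We prove this for the global maximum of the likelihood, with up to extensively many hidden units. We take $n=\alpha d$ samples of the spiked covariance model with binary latent variables and $r$ spikes of equal strength, so that the covariance does not identify the spikes. For every $\alpha$, every signal-to-noise ratio and all $k\le r=o(d)$, the maximum with $k$ hidden units is asymptotically $k$ times the maximum with one unit and one spike. At every near-maximizer, almost all units are nearly orthogonal and correlated with at most one spike. These statements do not assume replica symmetry, and they persist with small errors when $k$ and $r$ are small multiples of $d$. They prove the equal-strength case of a conjecture of Xu, Krzakala and Zdeborov\'a. We show that the conjecture fails for unequal strengths. Finally, we prove that maximum likelihood recovers almost all hidden units of any teacher RBM with bounded, non-parallel weights from $O(d)$ samples. The teacher may be overcomplete and need not be at high temperature.
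\end{abstract}

\section{Introduction}
The hidden units of a trained Restricted Boltzmann Machine (RBM) \cite{hinton} are commonly read as features of the data. The exactly solvable RBMs do not explain this practice, because their training reduces to a singular value decomposition (SVD). The difference is clearest when several orthogonal features have the same strength. The covariance of the data then determines only their span, and separating them requires the non-linearity of the model.

Xu, Krzakala and Zdeborov\'a \cite{xkz} set up a framework for this question. They take $n=\alpha d$ samples of the spiked covariance model and a fixed number $k$ of hidden units, and they describe stationary points of the likelihood by Approximate Message Passing (AMP). Some of these points are \emph{diagonal}: the units are orthogonal and each one follows its own spike. They conjecture that these are the global optima. They prove global optimality for one unit and one spike, under a replicon stability condition, with a Gaussian comparison inequality that does not extend to $k>1$. Their simulations also suggest that spikes of equal strength may be separable only at high signal-to-noise ratio.

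We settle the conjecture, in a regime where $k$ may grow proportionally to $d$. The RBM then has $\Theta(d^2)$ weights, and its partition function is that of a dense Ising model with learned couplings. To our knowledge, the global optimum has not been described in this regime before.

\paragraph{Main results ---}
\begin{itemize}[leftmargin=2em]
\item[i)] For $r$ spikes of equal strength and $k\le r$, we reduce the global optimum to the problem with one unit and one spike, and show that diagonal weights attain it (Theorem \ref{thm:value}). The reduction is exact for $r=o(d)$, and its error is small when $r/d$ is small. It holds at every sample ratio and signal strength.
\item[ii)] Every near-maximizer is specialized (Theorem \ref{thm:spec}). There is no phase in which the maximum likelihood RBM finds the span of the spikes but mixes them.
\item[iii)] For data drawn from a general teacher RBM, $O(d)$ samples suffice for maximum likelihood to recover almost all hidden units, even when they outnumber the visible ones (Theorem \ref{thm:teacher}).
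\item[iv)] For unequal strengths the conjecture is false (Theorem \ref{thm:false}). A strong spike can attract a second unit, even when a weaker spike is available far above the BBP threshold \cite{bbp}.
\end{itemize}

\paragraph{Related works ---}
Spectral descriptions of learning in Boltzmann machines are developed in \cite{decelle,tulinski}. With infinite data, independent components form a stable fixed point of RBM training \cite{karakida}, which is a local statement. The replica calculations of \cite{hou,theriault} study specialization, under the name of permutation symmetry breaking, for the Bayesian posterior with finitely many hidden units. Reductions to rank one are also known or predicted for Bayes-optimal matrix estimation at slowly growing rank \cite{bkr,pbm}. Learning guarantees such as \cite{bkm} concern sparse RBMs, whereas ours are dense.

The one-unit problem is a spherical perceptron with a non-convex loss. Its replica-symmetric regime is treated in \cite{vilucchio,xkz}, and general variational formulas for perceptrons were obtained recently \cite{openai,chenmourrat}. We do not use these formulas. We use Panchenko's ultrametricity theorem \cite{ultra,book} to compare two perceptrons without solving either. Our construction of orthogonal near-maximizers builds on Chatterjee's approach to disorder chaos and multiple valleys \cite{chatterjee}; see also \cite{chl}. Identifying $\tanh$ units through their complex poles goes back to Fefferman \cite{fefferman}, and we need a stable, dimension-free form of that argument. The counterexample is a high-dimensional version of Hartigan's divergence of the likelihood ratio in normal mixtures \cite{hartigan}.

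\section{Settings}
We consider an RBM with $d$ Gaussian visible units, $k$ hidden units $h\in\{\pm1\}^k$, no biases, and weights $W=(w_1,\dots,w_k)\in\R^{d\times k}$. Let $\gamma$ be the standard Gaussian density and $\ell:=\log\cosh$. The visible marginal is
\begin{equation}
p_W(x)=\frac{\gamma(x)}{Z(W)}\prod_{a=1}^k\cosh(w_a\cdot x),\qquad Z(W):=\E_h\,e^{|Wh|^2/2},
\end{equation}
where $\E_h$ is the uniform average. Equivalently $x=Wh+z$, where $h$ has probability proportional to $e^{|Wh|^2/2}$ and $z$ is an independent standard Gaussian vector. For a data matrix $X\in\R^{n\times d}$ with rows $x_\mu$, the log-likelihood per sample is, up to a constant,
\begin{equation}\label{eq:L}
L(W):=\frac1n\sum_{\mu=1}^n\sum_{a=1}^k\ell(w_a\cdot x_\mu)-\log Z(W).
\end{equation}
For fixed $k$, $nL$ is the effective objective of \cite{xkz} with $\pm1$ hidden units and weights divided by $\sqrt d$. Their conjecture concerns this objective. For Gaussian visible units, \eqref{eq:L} is exact for every $k$.

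We write $|\cdot|$ for the Euclidean norm and $g$ for a standard Gaussian variable independent of everything else. Except in Theorem \ref{thm:teacher}, $n,d\to\infty$ with $n/d\to\alpha\in(0,\infty)$, and $k,r$ may depend on $d$. ``With high probability'' (w.h.p.) means with probability tending to one.

\section{Decomposition of the objective}
Separating the diagonal of $W^\top W$ in $Z(W)$ gives
\begin{equation}\label{eq:split}
L(W)=\sum_{a=1}^kf(w_a)-D(W),
\end{equation}
where
\[
f(w):=\frac1n\sum_{\mu=1}^n\ell(w\cdot x_\mu)-\frac{|w|^2}2,\qquad D(W):=\log\E_h\exp\sum_{a<b}h_ah_b\,w_a\cdot w_b .
\]
The function $f$ is the log-likelihood of a single unit. The interaction $D$ vanishes when the columns of $W$ are orthogonal, and otherwise acts as a penalty.

\begin{lemma}\label{lem:D}
For every collection $\mathcal M$ of disjoint pairs in $[k]$, $D(W)\ge\sum_{\{a,b\}\in\mathcal M}\ell(w_a\cdot w_b)\ge0$.
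\end{lemma}
\begin{proof}
Tilt the uniform law of $h$ by the terms in $\mathcal M$. The logarithm of the normalization is $\sum_{\mathcal M}\ell(w_a\cdot w_b)$. Every remaining product $h_ah_b$ has mean zero under the tilted law, so Jensen's inequality gives the claim.
\end{proof}

Two questions remain. We must decide whether a single unit gains by mixing several spikes. We must also find extensively many orthogonal near-maximizers of $f$, although all of them overfit the same noise.

\section{Spiked covariance model}
The samples are
\begin{equation}\label{eq:data}
x_\mu=\sum_{j=1}^r\lambda_ju_{\mu j}w_j^*+z_\mu ,
\end{equation}
where $W^*=(w_1^*,\dots,w_r^*)$ has orthonormal columns, the $u_{\mu j}$ are uniform signs, the $z_\mu$ are standard Gaussian vectors, and all these variables are independent. This is the RBM with weights $\lambda_jw_j^*$. Spike $j$ is above the BBP threshold when $\alpha\lambda_j^4>1$. We call $W$ \emph{diagonal} if both $W^\top W$ and $(W^*)^\top W$ vanish off the diagonal.

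\begin{assumption}\label{ass:equal}
The data follow \eqref{eq:data} with $\lambda_1=\dots=\lambda_r=\lambda>0$ fixed.
\end{assumption}

Under this assumption, a unit with overlaps $m=(W^*)^\top w\in\R^r$ receives from the signal subspace a field distributed as
\[
b_m:=\lambda\,m\cdot u+|m|\,g,\qquad u\text{ uniform in }\{\pm1\}^r .
\]
For a scalar $m$ we use the same notation with $r=1$. The rest of $w$ fits noise. For a symmetric random variable $b$ and $s\ge0$, let
\[
M(b,s):=\E\max_{v\in\R^{d-1},\,|v|=s}\ \frac1n\sum_{\mu=1}^n\ell(b_\mu+z_\mu\cdot v),
\]
where the $b_\mu$ are copies of $b$ and the $z_\mu\in\R^{d-1}$ are standard Gaussian, all independent. The \emph{one-unit profile} and \emph{one-unit value} are
\begin{equation}\label{eq:profile}
e_d(m):=\sup_{s\ge0}\Big\{M(b_m,s)-\frac{m^2+s^2}2\Big\}\quad(m\ge0),\qquad e_d:=\sup_{m\ge0}e_d(m).
\end{equation}
Neither depends on $k$ or $r$. We will not need $e_d$ to converge.

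\section{Main theorems and technical results}

\paragraph{The global optimum ---}
\begin{theorem}\label{thm:value}
Under Assumption \ref{ass:equal}, for every $\varepsilon>0$ there is $\delta=\delta(\alpha,\lambda,\varepsilon)>0$ such that, if $1\le k\le r\le\delta d$, then w.h.p.
\[
k(e_d-\varepsilon)\le\max_{W\text{ diagonal}}L(W)\le\max_{W\in\R^{d\times k}}L(W)\le k(e_d+\varepsilon).
\]
In particular, $k^{-1}\max L-e_d\to0$ in probability whenever $k\le r=o(d)$.
\end{theorem}

The case $k=r=1$ identifies $e_d$ with the optimum studied in \cite[Appendix D]{xkz}. Suppose that the scalar AMP fixed point attains this optimum, as is shown there under replicon stability. By \eqref{eq:split}, a diagonal point made of $k$ copies of it has likelihood $k(e_d+o(1))$, and Theorem \ref{thm:value} says that no weights do better. This is the conjecture of \cite{xkz} for equal strengths and $k\le r$. When replica symmetry fails, the scalar fixed point need not be optimal, but diagonal weights still are.

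\paragraph{Specialization ---}
\begin{theorem}\label{thm:spec}
Under Assumption \ref{ass:equal}, for every $\varepsilon>0$ there is $\delta>0$ such that, if $1\le k\le r\le\delta d$, the following holds w.h.p. For every $W$ with $L(W)\ge\max L-\delta k$, there are a set $S\subset[k]$ with $|S|\ge(1-\varepsilon)k$ and a map $j:S\to[r]$ such that, for all $a\in S$ and $b\in S\setminus\{a\}$,
\[
\sum_{i\ne j(a)}(w_a\cdot w_i^*)^2\le\varepsilon,\qquad|w_a\cdot w_b|\le\varepsilon,\qquad e_d\big(|(W^*)^\top w_a|\big)\ge e_d-\varepsilon,\qquad f(w_a)\ge\max f-\varepsilon .
\]
\end{theorem}

For fixed $k$, taking $\varepsilon<1/k$ covers every unit. The first inequality says that the overlap of a unit with the signal subspace sits on one spike. The third says that this overlap has a size that is optimal for one unit and one spike. Both hold for all $\alpha$ and $\lambda$, so specialization needs no second transition after weak recovery. Mixing of the kind observed numerically in \cite{xkz} must therefore come from finite size or from the optimizer.

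\begin{corollary}\label{cor}
In each case below there are $c,C>0$, independent of $\varepsilon$, such that for small enough $\varepsilon$ the units $a\in S$ in Theorem \ref{thm:spec} satisfy $|w_a\cdot w^*_{j(a)}|\ge c$, and $j$ is at most $C$-to-one.
\begin{itemize}[noitemsep]
\item[(i)] One unit detects one spike, that is, $\liminf_d\,(e_d-e_d(0))>0$.
\item[(ii)] $\alpha\lambda^4\ge\theta$ and $\lambda\le\lambda_0(\theta)$, where $\theta>1$ is arbitrary and $\lambda_0(\theta)>0$ is a constant.
\item[(iii)] $\lambda$ is larger than a constant depending on $\alpha$.
\end{itemize}
In cases (ii) and (iii), $j$ is one-to-one.
\end{corollary}

In case (ii), extensively many spikes are separated arbitrarily close to the BBP threshold.

Theorems \ref{thm:value} and \ref{thm:spec} rest on two propositions, which answer the two questions of Section 3. Let $\iota(m):=|m|^2-\max_jm_j^2$.

\begin{proposition}[Mixing spikes does not help]\label{prop:mix}
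Fix $R>0$. Then
\[
\limsup_{d\to\infty}\ \sup\big\{M(b_m,s)-M(b_{|m|},s):\ r\ge1,\ m\in\R^r,\ |m|\le R,\ s\le R\big\}\le0 .
\]
For every $\eta>0$, the inequality becomes strict when the supremum is restricted to $\iota(m)\ge\eta$.
\end{proposition}

\begin{proposition}[Extensively many orthogonal near-maximizers]\label{prop:frame}
For all $R,\varepsilon>0$ there is $\delta>0$ such that the following holds for large $d$. Let $m,s\in[0,R]$, and let $V_0\subset\R^{d-1}$ be a fixed subspace with $k+\dim V_0\le\delta d$. Let $(b^a_\mu)_{a\le k,\mu\le n}$ be independent copies of $b_m$, independent of $(z_\mu)$. Then there are random, mutually orthogonal vectors $v_1,\dots,v_k\in V_0^\perp$ with $|v_a|\le s$ and
\[
\E\,\frac1n\sum_{\mu=1}^n\ell(b_\mu^a+z_\mu\cdot v_a)\ge M(b_m,s)-\varepsilon\qquad\text{for all }a.
\]
\end{proposition}

The propositions are proved in Appendices \ref{app:mix} and \ref{app:frame}, and the theorems and the corollary in Appendix \ref{app:main}. The reason for Proposition \ref{prop:mix} is that a sample with field $b$ contributes a concave function of $b^2$ to the optimum, whatever the pattern of replica symmetry breaking. At fixed $|m|$, the variable $(m\cdot u)^2$ is constant only when $m$ has at most one non-zero coordinate.

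\begin{remark}
In \cite{xkz} the spikes have i.i.d.\ entries and are only approximately orthonormal. If $\|(W^*)^\top W^*-I\|_\op\le\delta$, replacing $W^*$ by its polar factor changes $f$ and the overlaps by $O(\delta)$ on bounded sets, w.h.p. Theorems \ref{thm:value} and \ref{thm:spec} therefore also hold for spikes with i.i.d.\ centered sub-Gaussian entries of variance $1/d$, with ``diagonal'' referring to the polar factor.
\end{remark}

\paragraph{General teachers ---}
When $n/d$ is a large constant, specialization requires neither equal strengths, nor orthogonality, nor a small ratio $r/d$.

\begin{assumption}\label{ass:teacher}
The samples are i.i.d.\ from $p_{W^*}$ with $W^*\in\R^{d\times r}$. For some $B\ge1$, we have $\|W^*\|_\op\le B$, $|w_j^*|\ge1/B$, and $\mathrm{dist}(w_j^*,\R w_i^*)\ge1/B$ for $i\ne j$. The student has $r\le k\le Br$ hidden units.
\end{assumption}

\begin{theorem}\label{thm:teacher}
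For all $B\ge1$ and $\varepsilon>0$ there are $C,\delta>0$ such that, for all $n,d,r,k$ and under Assumption \ref{ass:teacher}, the following holds with probability at least $1-C\sqrt{d/n}$. Every $W\in\R^{d\times k}$ with $L(W)\ge\max L-\delta r$ satisfies
\[
\#\Big\{j\le r:\ \min_{a\le k,\ \pm}|w_a\pm w_j^*|>\varepsilon\Big\}\le\varepsilon r .
\]
\end{theorem}

For $\varepsilon<1/(2B)$, distinct teacher units are matched to distinct student units. The student is not regularized. A teacher with i.i.d.\ $\mathcal N(0,\beta^2/d)$ weights and $r/d\to\rho$ satisfies Assumption \ref{ass:teacher} w.h.p.\ for some $B$, for all $\beta,\rho>0$. The order $n\asymp d$ is already necessary for $r=1$ \cite{miolane}. The proof is in Appendix \ref{app:teacher}.

\paragraph{Unequal strengths ---}
The exact reduction to diagonal weights does not extend to arbitrary strengths.

\begin{theorem}\label{thm:false}
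Let $k=r=2$ in \eqref{eq:data}. For all $\theta\ge0$ and $K>0$ there are $\alpha$ and $\lambda_1$ such that, with $\alpha\lambda_2^4=\theta$, w.h.p.
\[
\max_WL(W)\ge\max\big\{L(W):\ w_1\cdot w_1^*=0\ \text{ or }\ w_2\cdot w_1^*=0\big\}+\frac K\alpha .
\]
At every maximizer, both units have an overlap with $w_1^*$ that is bounded away from zero.
\end{theorem}

The case $\theta=0$ refutes the conjecture for an overparameterized RBM. The case $\theta>1$ refutes it with matched width and both spikes above the BBP threshold. In the construction of Appendix \ref{app:false}, the second unit uses the strong spike as a bias, which lets it fit a small spurious cluster in the noise. There is no conflict with Theorem \ref{thm:teacher}, since here the strengths depend on $\alpha$.

\paragraph{What is left open ---}
We have not proved that $j$ is one-to-one throughout case (i) of Corollary \ref{cor}. Our results also concern only the optimum: we do not show that an efficient algorithm reaches it.

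\appendix
\section{Proof of Proposition \ref{prop:mix}}\label{app:mix}
In Appendices \ref{app:mix} and \ref{app:frame}, $N:=d-1$, $\mathbf Z\in\R^{n\times N}$ has rows $z_\mu$, and $\mathrm d\sigma$ is the uniform probability on the unit sphere of $\R^N$. For $\beta\ge1$ let
\[
F_\beta(b,s):=\frac1{\beta n}\E\log\int\exp\Big(\beta\sum_\mu\ell(b_\mu+s\,z_\mu\cdot\sigma)\Big)\mathrm d\sigma .
\]
The sum over $\mu$ is $s\sqrt n\|\mathbf Z\|_\op$-Lipschitz in $\sigma$, and a cap of radius $1/\beta$ has measure at least $(3\beta)^{-N}$. Hence, for $s\le R$,
\begin{equation}\label{eq:temp}
0\le M(b,s)-F_\beta(b,s)\le C\beta^{-1}\log(3\beta),\qquad C=C(\alpha,R).
\end{equation}

\subsection{A concavity property of the Parisi recursion}
For $a>0$ and $t\ge0$ let $T_{a,t}\varphi(x):=a^{-1}\log\E e^{a\varphi(x+\sqrt tg)}$, and let $T_{0,t}\varphi(x):=\E\varphi(x+\sqrt tg)$. Consider the functions $\Phi-\Phi(0)$, where $\Phi=T_{a_1,t_1}\cdots T_{a_J,t_J}\ell$ with $a_i\ge0$ and $\sum t_i\le R^2$. Let $\mathcal C$ be their closure under locally uniform convergence. All these functions are even, convex and $1$-Lipschitz, so $\mathcal C$ is compact.

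\begin{lemma}\label{lem:concave}
For $\Phi\in\mathcal C$ and $v>0$, the function $y\mapsto T_{0,v}\Phi(\sqrt y)$ is strictly concave on $[0,\infty)$.
\end{lemma}
\begin{proof}
Let $\varphi$ be obtained from $\ell$ by finitely many operators $T$. Its derivatives of positive order are bounded. The function $\Phi(t,x)=T_{a,t}\varphi(x)$ solves $\Phi_t=\frac12(\Phi_{xx}+a\Phi_x^2)$, so $\chi=\Phi_{xxx}$ solves
\[
\chi_t=\tfrac12\chi_{xx}+a\Phi_x\chi_x+3a\Phi_{xx}\chi,\qquad\chi(t,0)=0 .
\]
By the maximum principle, the inequality $\chi\le0$ on $x\ge0$ is preserved. It holds for $\ell$, and hence for every finite composition $\varphi$. Thus $\varphi'(x)/x$ is non-increasing on $(0,\infty)$, that is, $\varphi(\sqrt y)$ is concave. Applying one more operator $T_{0,v}$ and taking limits gives the concavity in the lemma.

Next we show that no element of $\mathcal C$ is bounded, by a symmetrization as in \cite{question}. Let $x\ge0$, $t>0$ and $Y=|x+\sqrt tg|$. For any bounded odd function $\psi$,
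\[
\E[\psi(x+\sqrt tg)\mid Y]=\psi(Y)\tanh(xY/t).
\]
Both $\varphi'(Y)\tanh(xY/t)$ and $e^{a\varphi(Y)}$ are non-decreasing in $Y$. Chebyshev's association inequality gives $(T_{a,t}\varphi)'\ge T_{0,t}(\varphi')$ on $[0,\infty)$. The same identity shows that $T_{0,t}$ preserves the order of odd functions on $[0,\infty)$. By induction, a composition of total time $t\le R^2$ satisfies $\varphi'(x)\ge\E\tanh(x+\sqrt tg)$ for $x\ge0$. This is at least $1/2$ for $x\ge x_0(R)$. So every $\Phi\in\mathcal C$ grows linearly, and so does $T_{0,v}\Phi$.

Finally, $T_{0,v}\Phi$ is real analytic. If $T_{0,v}\Phi(\sqrt y)$ were affine on an interval, then $T_{0,v}\Phi$ would be an even polynomial of degree at most two. Being Lipschitz, it would be constant, which is a contradiction.
\end{proof}

\subsection{The contribution of one sample}
We use three facts from \cite{book}. The first is stated there on the hypercube, but its proof uses only that the self-overlap is constant.
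\begin{itemize}[leftmargin=2em]
\item[(a)] Add to a random Hamiltonian on the sphere the term $N^{1/3}\sum_{p\ge1}2^{-p}y_pg_p(\sigma)$, where the $g_p$ are independent centered Gaussian fields with covariance $(\sigma\cdot\sigma')^p$. Suppose that the log-partition function has variance $O(N)$, uniformly in $y\in[0,3]^{\mathbb N}$. Then the error in each Ghirlanda--Guerra identity for the overlaps tends to zero, on average over independent uniform $y_p\in[1,2]$ \cite[Theorem 3.2]{book}.
\item[(b)] An overlap array that satisfies the Ghirlanda--Guerra identities is, off the diagonal, a limit in law of overlap arrays of Ruelle probability cascades with finitely many levels \cite[Theorems 2.13--2.17]{book}.
\item[(c)] Consider a cascade with overlaps $0\le q_0<\dots<q_J\le1$ and parameters $\zeta_1<\dots<\zeta_J$. Let $G$ be the Gaussian field on it whose covariance is the overlap. Then \cite[Theorem 2.9]{book}
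\[
\beta^{-1}\E\log\big\langle\E_g\,e^{\beta\ell(x+sG+s\sqrt{1-q_J}\,g)}\big\rangle=T_{0,s^2q_0}T_{\beta\zeta_1,s^2(q_1-q_0)}\cdots T_{\beta\zeta_J,s^2(q_J-q_{J-1})}T_{\beta,s^2(1-q_J)}\ell\,(x).
\]
\end{itemize}

\begin{lemma}\label{lem:cavity}
Let $\langle\cdot\rangle_N$ be random probability measures on the sphere whose overlap arrays converge in law to an array satisfying the Ghirlanda--Guerra identities. Let $s_N\to s\le R$, and set
\[
\Psi_N(x):=\beta^{-1}\E\log\big\langle e^{\beta\ell(x+s_Nz\cdot\sigma)}\big\rangle_N
\]
with $z$ an independent standard Gaussian vector. Then $\Psi_N-\Psi_N(0)$ converges locally uniformly to an element of $\mathcal C$.
\end{lemma}
\begin{proof}
Fix $x$. The integrand is at least $1$, so truncating it at level $A$ changes $\beta\Psi_N(x)$ by at most $\E(e^{\beta\ell(x+s_Ng)}-A)_+$. Approximate the logarithm by a polynomial on $[1,A]$ and integrate over $z$. This approximates $\Psi_N(x)$, uniformly for large $N$, by the expectation of a continuous function of finitely many overlaps between distinct replicas. The same function approximates the left side of (c), uniformly over cascades. By (b), $\lim\Psi_N$ exists and is a pointwise limit of functions as in (c). All the functions involved are $1$-Lipschitz, which gives the claim.
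\end{proof}

\subsection{Replacing the fields one at a time}
Take any sequence $(d,r,m,s)$ with $d\to\infty$ along which $M(b_m,s)-M(b_{|m|},s)$ converges to some $\Delta$. We must show that $\Delta\le0$, and that $\Delta<0$ if $\iota(m)\ge\eta$ along the sequence. The variables $m\cdot u$ are uniformly sub-Gaussian. We may therefore assume that $s$ converges, that $|m|\to a$, and that $m\cdot u\to Y$ in law and with all moments.

Fix $\beta$ and add the perturbation in (a), which changes $F_\beta$ by $O(N^{-1/3})$. For $i\le n$, consider the system with sample $i$ removed, fields of law $b_m$ for $\mu<i$, and fields of law $b_{|m|}$ for $\mu>i$. Let $\Psi_{i,y}$ be the function of Lemma \ref{lem:cavity} for its perturbed Gibbs measure. Telescoping gives
\begin{equation}\label{eq:tel}
F_\beta(b_m,s)-F_\beta(b_{|m|},s)=\frac1n\sum_{i=1}^n\E_y\big[\E\Psi_{i,y}(b_m)-\E\Psi_{i,y}(b_{|m|})\big]+o(1).
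\end{equation}
The bracket is uniformly bounded. Adding a sample increases the log-partition function by an amount between $0$ and $\beta|b|+\log\langle e^{\beta s|z\cdot\sigma|}\rangle$, which has a bounded second moment. By the Efron--Stein and Gaussian Poincar\'e inequalities, the variance condition in (a) holds uniformly in $i$.

The Ghirlanda--Guerra errors thus tend to zero outside a set of pairs $(i,y)$ of vanishing measure. Choose $(i,y)$ outside this set so that the bracket in \eqref{eq:tel} is at least its average minus $o(1)$. Along a subsequence the overlap array converges. Lemma \ref{lem:cavity} and \eqref{eq:temp} then give $\Phi_\beta\in\mathcal C$ with
\[
\Delta\le\E\Phi_\beta(\lambda Y+ag)-\E\Phi_\beta(\lambda a+ag)+C\beta^{-1}\log(3\beta).
\]
Let $\beta\to\infty$. By compactness, the inequality holds without the last term for some $\Phi\in\mathcal C$. If $a=0$, it reads $\Delta\le0$. If $a>0$, it reads
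\[
\Delta\le\E\psi(Y^2)-\psi(a^2),\qquad\psi(y):=T_{0,a^2}\Phi(\lambda\sqrt y).
\]
Since $\E Y^2=a^2$, Lemma \ref{lem:concave} and Jensen's inequality give $\Delta\le0$. If $\iota(m)\ge\eta$, then
\[
\mathrm{Var}\big((m\cdot u)^2\big)=2\Big(|m|^4-\sum_jm_j^4\Big)\ge2|m|^2\iota(m)\ge2\eta^2 .
\]
So $a>0$ and $Y^2$ is not constant, and strict concavity gives $\Delta<0$.\qed

\section{Proof of Proposition \ref{prop:frame}}\label{app:frame}
\subsection{Disorder chaos for moments of linear order}
Let $\beta$ be a positive integer. Write $\mathcal G_{\mathbf Z,b}$ for the Gibbs measure in the definition of $F_\beta(b_m,s)$. Let $(\mathbf Z,\mathbf Z')$ be standard Gaussian matrices with entrywise correlation $t$, and let $b,b'$ be independent field vectors. For $(\sigma,\sigma')\sim\mathcal G_{\mathbf Z,b}\otimes\mathcal G_{\mathbf Z',b'}$ put
\[
\phi_p(t):=\E\langle(\sigma\cdot\sigma')^{2p}\rangle_t .
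\]

\begin{lemma}\label{lem:chaos}
For every $\rho\in(1/2,1)$ there is $\nu=\nu(\alpha,R,\beta,\rho)>0$ such that $\phi_p(\rho)\le(32p/N)^{\nu p}$ for large $d$ and all integers $p\ge1$.
\end{lemma}
\begin{proof}
We adapt the two steps of \cite{chatterjee}: an interpolation of Lata\l{}a's type at weak correlation, followed by log-convexity.

Write $e^{\beta\ell(y)}=\E_\tau e^{\tau y}$, where $\tau$ is a sum of $\beta$ independent signs. Then $\mathcal G_{\mathbf Z,b}$ is the marginal of a Gibbs measure on pairs $(\sigma,\tau)$, with $\tau\in[-\beta,\beta]^n$ and Hamiltonian $\tau\cdot b+s\,\tau^\top\mathbf Z\sigma$. For one replica from each system, set
\[
\xi:=s^2(\sigma\cdot\sigma')(\tau\cdot\tau'),\qquad q:=N(\sigma\cdot\sigma')^2+\frac{(\tau\cdot\tau')^2}{\beta^2n}.
\]
Then $|\xi|\le Aq$ for some $A=A(\alpha,R,\beta)\ge1$. Let the indices $i,j$ refer to replica $i$ of the first system and replica $j$ of the second. For $\kappa\ge0$, Gaussian integration by parts gives
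\[
\partial_t\,\E\langle e^{\kappa q_{11}}\rangle_t=\E\big\langle e^{\kappa q_{11}}(\xi_{11}-\xi_{12}-\xi_{21}+\xi_{22})\big\rangle_t\le4A\,\E\langle q_{11}e^{\kappa q_{11}}\rangle_t .
\]
For the inequality, expand the exponential and apply H\"older's inequality, using that all $q_{ij}$ have the same law under $\E\langle\cdot\rangle_t$. Hence $\E\langle e^{(1/8-4At)q}\rangle_t$ is non-increasing on $[0,t_0]$, where $t_0:=1/(64A)$.

At $t=0$ the two systems are independent. Under $\E\langle\cdot\rangle_0$, $\sigma$ is uniform on the sphere. The law of $\tau$ is invariant under coordinate sign changes, because each $(b_\mu,z_\mu)$ is symmetric. So $\sqrt N\sigma\cdot\sigma'$ and $\tau\cdot\tau'/(\beta\sqrt n)$ are $1$-sub-Gaussian, and Cauchy--Schwarz gives $\E\langle e^{q/8}\rangle_0\le\sqrt2$. It follows that $\E\langle e^{q/16}\rangle_{t_0}\le\sqrt2$, and
\[
\phi_p(t_0)\le\sqrt2\,p!\,(16/N)^p\le(32p/N)^p .
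\]

Finally, expand the tensor $\E_b\langle\sigma^{\otimes2p}\rangle$ in Hermite polynomials of $\mathbf Z$. This shows that $\phi_p(t)=\sum_ic_it^i$ with $c_i\ge0$ and $\sum_ic_i\le1$. Write $\rho=t_0^\nu$ with $\nu\in(0,1)$. H\"older's inequality gives $\phi_p(\rho)\le\phi_p(t_0)^\nu$.
\end{proof}

\subsection{Orthogonalization}
Let $\mathbf Z^a=\sqrt\rho\,\mathbf Z+\sqrt{1-\rho}\,\mathbf G^a$ with independent Gaussian matrices $\mathbf G^a$, and draw $\sigma^a\sim\mathcal G_{\mathbf Z^a,b^a}$. Given $\mathbf Z$, the $\sigma^a$ are i.i.d. Let $P_a$ be the orthogonal projection on $V_0+\mathrm{span}(\sigma^1,\dots,\sigma^{a-1})$, and set $v_a:=s(I-P_a)\sigma^a$. These vectors are mutually orthogonal and lie in $V_0^\perp$.

Put $p:=k+\dim V_0$ and $\mathcal T:=\E[(\sigma^1)^{\otimes2p}\mid\mathbf Z]$, so that $\E|\mathcal T|^2=\phi_p(\rho)$. Condition on $\mathbf Z,\sigma^1,\dots,\sigma^{a-1}$. Let $y$ be uniform on the unit sphere of a $p$-dimensional subspace containing the range of $P_a$. Then
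\[
\E_y(y\cdot\sigma^a)^{2p}\ge|P_a\sigma^a|^{2p}\prod_{i=0}^{p-1}\frac{1+2i}{p+2i}\ge(3e)^{-p}|P_a\sigma^a|^{2p}.
\]
The conditional mean of the left side is $\E_y\langle\mathcal T,y^{\otimes2p}\rangle\le|\mathcal T|$. By Jensen's inequality and Lemma \ref{lem:chaos},
\[
\E|P_a\sigma^a|^2\le3e\,\phi_p(\rho)^{1/(2p)}\le3e\,(32p/N)^{\nu/2}.
\]

The Gibbs average of the Hamiltonian is at least the log-partition function, since $\mathrm d\sigma$ is a probability measure. So the objective of $s\sigma^a$ with disorder $\mathbf Z^a$ has mean at least $F_\beta(b_m,s)$. Replacing $\mathbf Z^a$ by $\mathbf Z$ costs at most $R\|\mathbf Z^a-\mathbf Z\|_\op/\sqrt n$. Replacing $s\sigma^a$ by $v_a$ costs at most $R\|\mathbf Z\|_\op|P_a\sigma^a|/\sqrt n$. With \eqref{eq:temp}, the total expected loss relative to $M(b_m,s)$ is at most
\[
C(\alpha,R)\Big(\beta^{-1}\log(3\beta)+\sqrt{1-\rho}+(32p/N)^{\nu/4}\Big).
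\]
Choose $\beta$, then $\rho$, then $\delta$.\qed

\section{Proofs for equal strengths}\label{app:main}
Choose $K=K(\alpha,\lambda)$ such that $\|X\|_\op\le K\sqrt n$ w.h.p.\ for $r\le d$, and $M(b_m,s)\le K\sqrt{|m|^2+s^2}$. Put $R:=2K+2$. Since $e_d\ge0$, the suprema defining $e_d$ are attained with $m^2+s^2\le R^2$. W.h.p.\ $f$ is $2R$-Lipschitz on the ball of radius $R$, and $f\le-1$ outside it.

We will use that a convex, $C/\sqrt n$-Lipschitz function of the array $(u_{\mu j},z_\mu)$ deviates from its mean by $t$ with probability at most $C'e^{-cnt^2}$. This follows from Gaussian concentration in $z$ and Talagrand's convex concentration inequality in $u$ \cite{blm}.

\begin{lemma}\label{lem:upper}
For every $\eta>0$ there is $c_\eta>0$ with the following property. For every $\varepsilon'>0$ there is $\delta>0$ such that, if $r\le\delta d$, then w.h.p.\ all $w$ with $|w|\le R$ satisfy
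\[
f(w)\le e_d(|m|)+\varepsilon'-c_\eta\mathbf 1\{\iota(m)\ge\eta\},\qquad m=(W^*)^\top w .
\]
\end{lemma}
\begin{proof}
Write $w=W^*m+v$ with $v$ orthogonal to the spikes. Let $H(m,s)$ be the maximum of $n^{-1}\sum_\mu\ell(w\cdot x_\mu)$ over $|v|=s$. Since $v$ ranges over $d-r\le d-1$ dimensions, $\E H(m,s)\le M(b_m,s)$. The function $H(m,s)$ is convex and $C/\sqrt n$-Lipschitz in the data, and w.h.p.\ it is $K$-Lipschitz in $(m,s)$. Take a union bound over a net of $(C/\varepsilon')^{r+1}$ points $(m,s)$. For small $\delta$, this gives $H(m,s)\le M(b_m,s)+\varepsilon'/2$ uniformly, w.h.p. Proposition \ref{prop:mix} and \eqref{eq:profile} finish the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:value}}
The upper bound follows from \eqref{eq:split} and Lemmas \ref{lem:D} and \ref{lem:upper}.

For the lower bound, let $(m,s)$ attain $e_d$. The fields $b^a_\mu:=m\,w_a^*\cdot x_\mu$, for $a\le k$, are independent copies of $b_m$. They are independent of the $d-r$ coordinates of the data orthogonal to the spikes. Append $r-1$ dummy Gaussian coordinates to these, and let $V_0$ be the span of the dummy directions. Proposition \ref{prop:frame}, with $\varepsilon/2$, gives orthogonal vectors $v_a$, which we regard as vectors of $\R^d$ orthogonal to all spikes.

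The weights $w_a=mw_a^*+v_a$ are diagonal, so $D(W)=0$ and $\E L(W)\ge k(e_d-\varepsilon/2)$. The maximum of $L/k$ over diagonal weights with columns of norm at most $R$ is convex and $C/\sqrt n$-Lipschitz in the data. It therefore concentrates, which proves the claim.\qed

\subsection{Proof of Theorem \ref{thm:spec}}
Apply Lemma \ref{lem:upper} with $\eta=\varepsilon$, and Theorem \ref{thm:value}, both with an accuracy $\varepsilon'$ to be chosen. Take $\delta\le\varepsilon'$. The deficits $\Delta_a:=e_d+\varepsilon'-f(w_a)$ are non-negative, and \eqref{eq:split} gives
\[
\sum_a\Delta_a+D(W)\le3\varepsilon'k .
\]
Let $c_1:=\min(c_\varepsilon,\varepsilon,1)$. Discard the units with $\Delta_a\ge c_1$, of which there are at most $3\varepsilon'k/c_1$. By Lemma \ref{lem:upper}, each remaining unit has $|w_a|\le R$ and satisfies the first, third and fourth inequalities, with $j(a)$ the index of its largest overlap in absolute value.

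Next take a maximal matching in the graph of pairs with $|w_a\cdot w_b|>\varepsilon$. By Lemma \ref{lem:D} it has at most $3\varepsilon'k/\ell(\varepsilon)$ edges. After discarding their endpoints, no such pair remains. For small $\varepsilon'$, at most $\varepsilon k$ units have been discarded.\qed

\subsection{Proof of Corollary \ref{cor}}
\emph{Case (i).} The profile $e_d(\cdot)$ is Lipschitz on $[0,R]$, uniformly in $d$. The third and first inequalities of Theorem \ref{thm:spec} then give $|w_a\cdot w^*_{j(a)}|\ge c$. Suppose that $J$ units share a spike. With suitable signs their sum has squared norm at least $J^2c^2$, and it is at most $JR^2+J^2\varepsilon$. Hence $J\le2R^2/c^2$ when $\varepsilon\le c^2/2$.

For the other cases, let $E_j$ be the orthogonal complement of the spikes other than $w_j^*$. If $j(a)=j$, then $w_a$ is within $\sqrt\varepsilon$ of a point of $E_j$ that maximizes $f$ on $E_j$ up to $O(\sqrt\varepsilon)$. It suffices to show that such points have overlaps with $w_j^*$, and with each other, bounded away from zero. Multiplying $x_\mu$ by $u_{\mu j}$ leaves $f$ unchanged and makes the samples on $E_j$ Gaussian with mean $\lambda w_j^*$. The estimates below fail with exponentially small probability, so they hold for all $j$ at once.

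\emph{Case (ii).} Let $\vartheta=\alpha\lambda^4\ge\theta$. Let $\hat C$ be the empirical second moment matrix on $E_j$, and put $A=(\hat C-I)/\lambda^2$. With one spike above the BBP threshold, the top eigenvalue of $\hat C$ tends to $(1+\lambda^2)(1+1/(\alpha\lambda^2))$, and without a spike it tends to $(1+\alpha^{-1/2})^2$ \cite{bgn}. Up to errors that vanish as $d\to\infty$ and $\delta\to0$, the top eigenvalue of $A$ and that of its compression to $(w_j^*)^\perp$ are therefore
\[
a_1=1+\frac{1+\lambda^2}\vartheta,\qquad a_2=\frac2{\sqrt\vartheta}+\frac{\lambda^2}\vartheta,\qquad\text{with}\quad a_1-a_2\ge(1-\theta^{-1/2})^2 .
\]
By interlacing, $a_2$ also bounds the second eigenvalue of $A$.

Let $\varrho(y):=y^2/2-\ell(y)$, which is of order $\min(y^4,y^2)$. Since $\ell(\sqrt t)$ is concave, on any subspace where $\hat C\preceq(1+\kappa)I$ with $\kappa\ge0$ we have
\begin{equation}\label{eq:jensen}
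f(w)\le\frac{\kappa y^2}2-\varrho(y),\qquad y=\sqrt{1+\kappa}\,|w| .
\end{equation}
Here $\kappa=4\lambda^2$ is admissible. So for small $\lambda$, $f(\lambda\omega)>0$ forces $|\omega|\le C_0$, an absolute constant. Now
\[
\lambda^{-4}f(\lambda\omega)=\tfrac12\omega^\top A\omega-G(\omega)^2,\qquad G(\omega)^2:=\frac1{\lambda^4n}\sum_\mu\varrho(\lambda\,\omega\cdot x_\mu).
\]
The function $\sqrt\varrho$ is Lipschitz. On $|\omega|\le C_0$, $G$ is thus $C/(\lambda\sqrt n)$-Lipschitz in the noise and $C/\lambda$-Lipschitz in $\omega$. Gaussian concentration on a net of mesh $\lambda^2$ gives
\[
\sup|G-\E G|\le C\lambda+\frac{C\sqrt{\log(1/\lambda)}}{\lambda\sqrt\alpha}\le C'\lambda\sqrt{\log(1/\lambda)}.
\]
Also $\E G^2=|\omega|^4/4+O(\lambda^2)$. Up to an error that vanishes with $\lambda$, the function $\lambda^{-4}f(\lambda\omega)$ therefore equals
\[
\tfrac12\omega^\top A\omega-\tfrac14|\omega|^4\le\tfrac14a_1^2-\tfrac14(|\omega|^2-a_1)^2-\tfrac12(a_1-a_2)|\omega_\perp|^2 .
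\]
Here $\omega_\perp$ is the component orthogonal to the top unit eigenvector $\hat v$, and the value $a_1^2/4$ is attained at $\sqrt{a_1}\,\hat v$. For $\lambda\le\lambda_0(\theta)$, all near-maximizers $\omega$ are close to $\pm\sqrt{a_1}\,\hat v$. Any two of the corresponding weights then have overlap at least $\lambda^2/2$ in absolute value. On $(w_j^*)^\perp$ the quartic is at most $a_2^2/4$. As $f$ is Lipschitz, near-maximizers stay away from this hyperplane.

\emph{Case (iii).} Let $K_0=K_0(\alpha)$ bound the operator norm of the noise divided by $\sqrt n$. On $E_j$,
\[
f(w)\le\lambda|w\cdot w_j^*|+K_0|w|-\tfrac12|w|^2,\qquad f(\lambda w_j^*)\ge\tfrac12\lambda^2-K_0\lambda-\log2 .
\]
So near-maximizers are within $O(\sqrt\lambda)$ of $\pm\lambda w_j^*$, which suffices for large $\lambda$.\qed

\section{Proof of Theorem \ref{thm:teacher}}\label{app:teacher}
Write $p_*=p_{W^*}$. In this appendix, $C$ denotes constants that depend only on $B$.

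\subsection{From likelihood to relative entropy}
Let $\bar L(W):=\E L(W)$, so that $\bar L(W^*)-\bar L(W)=\KL(p_*\|p_W)$. Assumption \ref{ass:teacher} implies $r\le B^4d$, and hence $\E|x|^2\le Cd$. Define
\[
\Delta:=\sup_w\ \frac1{1+|w|^2}\Big|\frac1n\sum_\mu\ell(w\cdot x_\mu)-\E\ell(w\cdot x)\Big| .
\]
By symmetrization and contraction \cite{blm}, the expected supremum of the absolute value over $|w|\le2^i$ is at most $2^{i+2}\sqrt{\E|x|^2/n}$. Summing over dyadic shells gives $\E\Delta\le C\sqrt{d/n}$. So $\Delta\le\delta$ with probability at least $1-C\delta^{-1}\sqrt{d/n}$. We work on this event, with $\delta\le1/4$.

Let $A:=\max_{h\in\{\pm1\}^k}|Wh|\ge\|W\|_F$. Then $\log Z(W)\ge A^2/2-k$. Writing $x=W^*h+z$, we also have $\sum_a\E|w_a\cdot x|\le AB\sqrt r+A\sqrt k$. Therefore
\[
L(W)\le CA\sqrt r-A^2/2+k+\delta(k+A^2).
\]
Padding $W^*$ with zero columns and using $\bar L(W^*)\ge0$ shows that $\max L\ge L(W^*)\ge-C\delta r$. It follows that every $W$ in the theorem satisfies
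\begin{equation}\label{eq:KL}
\|W\|_F^2\le A^2\le Cr,\qquad\KL(p_*\|p_W)\le C\delta r .
\end{equation}

\subsection{From relative entropy to scores}
\begin{lemma}\label{lem:score}
Let $u$ be a smooth function of a standard Gaussian vector with $\|\nabla^2u\|_\op\le\Lambda^2$ and $\|\nabla^2u\|_F^2\le Q$, where $\Lambda\ge1$. For $0<t\le1/(2\Lambda^2)$,
\[
\log\E e^u-\E u\ge\tfrac t2\,\E|\nabla u|^2-t^2Q .
\]
\end{lemma}
\begin{proof}
The map $y\mapsto y+t\nabla u(y)$ is a diffeomorphism. Changing variables and applying Jensen's inequality,
\[
\log\E e^u\ge\E\big[u(y+t\nabla u)-t\,y\cdot\nabla u-\tfrac12t^2|\nabla u|^2+\log\det(I+t\nabla^2u)\big].
\]
Now use $u(y+t\nabla u)\ge u+(t-t^2\Lambda^2/2)|\nabla u|^2$, $\E[y\cdot\nabla u]=\E\,\mathrm{tr}\nabla^2u$, and $\log\det(I+t\nabla^2u)\ge t\,\mathrm{tr}\nabla^2u-t^2Q$.
\end{proof}

Set $U(x):=\sum_a\ell(w_a\cdot x)-\sum_j\ell(w_j^*\cdot x)$. Then $\KL(p_*\|p_W)=\log\E e^U-\E U$ under $p_*$. Fix $\Lambda\ge B$. Let $P$ project on the orthogonal complement of the left singular vectors of $W$ with singular value above $\Lambda$. By \eqref{eq:KL},
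\[
\mathrm{rank}(I-P)\le Cr/\Lambda^2,\qquad\|P\nabla^2UP\|_\op\le\Lambda^2,\qquad\|P\nabla^2UP\|_F^2\le C\Lambda^2r .
\]
In $x=W^*h+z$, condition on $h$ and $(I-P)z$. By Jensen's inequality, $\log\E e^U-\E U$ is at least the mean of its conditional version. Lemma \ref{lem:score}, with $t=\sqrt\delta$ and $\delta$ small, gives $\E|P\nabla U|^2\le C\Lambda^2\sqrt\delta\,r$. Fix $h$ such that this bound also holds under $\mathcal N(x_0,I)$, where $x_0=W^*h$. Under this law,
\[
\sum_j|(I-P)w_j^*|^2\le\frac{Cr}{\Lambda^2},\qquad\sum_j(w_j^*\cdot x_0)^2\le Cr,\qquad\sum_j\E(Pw_j^*\cdot\nabla U)^2\le C\Lambda^2\sqrt\delta\,r .
\]
Choose $\Lambda=\Lambda(B,\varepsilon)$ large. By Markov's inequality, for all but $\varepsilon r$ indices $j$, the unit vector $e=Pw_j^*/|Pw_j^*|$ satisfies
\begin{equation}\label{eq:good}
e\cdot w_j^*\ge\frac1{2B},\qquad|W^\top e|,\ |(W^*)^\top e|,\ |w_j^*\cdot x_0|\le\Lambda,\qquad\E_{\mathcal N(x_0,I)}(e\cdot\nabla U)^2\le\xi,
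\end{equation}
with $\xi=C\Lambda^2\sqrt\delta/\varepsilon$. The theorem now follows from the next lemma by taking $\delta$ small.

\subsection{From scores to hidden units}
\begin{lemma}
There is $\xi=\xi(B,\Lambda,\varepsilon)>0$, independent of $d,r,k$, such that \eqref{eq:good} implies $\min_{a,\pm}|w_a\pm w_j^*|\le\varepsilon$.
\end{lemma}
\begin{proof}
Suppose there is a sequence of counterexamples with $\xi\to0$. List all student and teacher columns as $v_i$, with $v_0=w_j^*$. Since $\ell$ is even, we may choose their signs so that $a_i:=e\cdot v_i\ge0$. Note that $\sum a_i^2\le2\Lambda^2$. Write $x=y+te$, where $t=e\cdot(x-x_0)$ is standard Gaussian and independent of $y$. Then
\[
e\cdot\nabla U(x)=G(t):=\sum_ic_ia_i\tanh(a_it+b_i),\qquad b_i=v_i\cdot y,
\]
with $c_i=1$ for students and $c_i=-1$ for teachers.

Call $i$ \emph{large} if $a_i>1/(8B)$. The index $0$ is large, and there are at most $J=128\Lambda^2B^2$ large indices. Let $G_{\rm sm}$ be the sum over the other indices. On the strip $|\mathrm{Im}\,t|<2\pi B$ their arguments have imaginary part at most $\pi/4$ in absolute value. So $G_{\rm sm}$ is holomorphic there, with $|G_{\rm sm}'|\le4\Lambda^2$.

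The vector $v_i/a_i-v_0/a_0$ is orthogonal to $e$, so $b_i/a_i-b_0/a_0$ is Gaussian with standard deviation $|v_i/a_i-v_0/a_0|$. Each of the following three events fails with probability at most $1/4$:
\begin{equation}\label{eq:anti}
\E_tG(t)^2\le4\xi,\qquad|b_0|\le\Lambda+2B,\qquad\Big|\frac{b_i}{a_i}-\frac{b_0}{a_0}\Big|\ge\frac1{4J}\Big|\frac{v_i}{a_i}-\frac{v_0}{a_0}\Big|\ \text{ for all large }i.
\end{equation}
In each counterexample, fix $y$ satisfying all three.

Pass to a subsequence along which the number of large indices and their signs $c_i$ are constant, with $a_i\to\bar a_i>0$ and $b_i\to\bar b_i\in[-\infty,\infty]$. The large terms are bounded on $\R$, so \eqref{eq:anti} forces $G_{\rm sm}(0)$ to stay bounded. By Montel's theorem we may assume that $G_{\rm sm}$ converges on the strip. The limit of $G$ is meromorphic on the strip and vanishes on $\R$, so it vanishes identically.

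Terms with infinite $\bar b_i$ become constants. Each other large term has simple poles of residue $c_i$ on the line $\mathrm{Re}\,t=-\bar b_i/\bar a_i$, at heights equal to the odd multiples of $\pi/(2\bar a_i)$. All these poles must cancel in the strip. Consider the line $\mathrm{Re}\,t=-\bar b_0/\bar a_0$. By \eqref{eq:anti}, every term with poles on it satisfies $v_i/a_i-v_0/a_0\to0$. By Assumption \ref{ass:teacher}, the only such teacher term is $i=0$.

Its lowest pole in the upper half-plane has height $\pi/(2\bar a_0)\le\pi B$, and must be cancelled by some student $i$. Thus $\bar a_i\ge\bar a_0$. If $\bar a_i>\bar a_0$, this student has a lower pole that no teacher cancels. So $\bar a_i=\bar a_0$, and $|v_i-v_0|\to0$ because $|v_0|\le B$. This is a contradiction.
\end{proof}

\section{Proof of Theorem \ref{thm:false}}\label{app:false}
\subsection{Small clusters in pure noise}
For $s>0$ let $\psi(y):=e^{sy-s^2/2}-1$.

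\begin{lemma}\label{lem:cluster}
For every $A>0$ there is $s>0$ such that, for all large enough $\alpha$, there is $p\in(0,1/2)$ for which w.h.p.
\[
\max_{\sigma\in\R^{d-2},\,|\sigma|=1}\ \frac1n\sum_\mu\log\big(1+p\,\psi(z_\mu\cdot\sigma)\big)\ge\frac A{5\alpha}.
\]
\end{lemma}
\begin{proof}
By a volume argument, there are $q=q(A)<1$ and, for large $d$, a set $\Sigma$ of at least $e^{2Ad}$ unit vectors with pairwise inner products at most $q$. Put $\eta:=e^{s^2q}/(e^{s^2}-1)$, which tends to $0$ as $s\to\infty$. Define $p$ by $p^2(e^{s^2}-1)=A/\alpha$.

Let $\varphi:=\log(1+\min(p\psi,1))$, so that $|\varphi|\le\log2$. For fixed $s$ and $\alpha\to\infty$, a Taylor expansion under the Gaussian law gives
\[
\E\varphi\sim-\frac A{2\alpha},\qquad\E[(1+p\psi)\varphi]\sim\frac A{2\alpha},\qquad\mathrm{Var}\,\varphi\sim\frac A\alpha .
\]
Take $\alpha$ large enough that these hold within $5\%$. Define
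\[
S_\sigma:=\sum_\mu\big(\varphi(z_\mu\cdot\sigma)-\E\varphi\big),\quad\mathcal L_\sigma:=\prod_\mu\big(1+p\psi(z_\mu\cdot\sigma)\big),\quad Y:=\frac1{|\Sigma|}\sum_{\sigma\in\Sigma}\mathcal L_\sigma\mathbf 1\{S_\sigma\ge0.9Ad\},
\]
and $S:=\max_{\sigma\in\Sigma}S_\sigma$. Each $\mathcal L_\sigma$ is a probability density, and the law of large numbers under it gives $\E Y\to1$. Moreover $\E\mathcal L_\sigma\mathcal L_{\sigma'}=(1+p^2(e^{s^2\sigma\cdot\sigma'}-1))^n$, so that
\[
\E Y^2\le e^{-2Ad+An/\alpha}+e^{\eta An/\alpha}.
\]
For large $d$ this gives $\PP(S\ge0.9Ad)\ge(\E Y)^2/\E Y^2\ge e^{-2\eta Ad}$.

Talagrand's inequality for bounded empirical processes \cite[Chapter 12]{blm} states that, for an absolute constant $c$,
\[
\PP(S\ge\E S+t)\le\exp\Big(-\frac{ct^2}{n\mathrm{Var}\,\varphi+\E S+t}\Big).
\]
If $\E S\le0.8Ad$, it gives $\PP(S\ge0.9Ad)\le e^{-c_0Ad}$ with $c_0$ absolute. Choosing $s$ so that $2\eta<c_0$, we conclude that $\E S>0.8Ad$. By bounded differences, $S$ fluctuates by $O(\sqrt n)$. Since $n\E\varphi\ge-0.55Ad$ and $\varphi\le\log(1+p\psi)$, the lemma follows.
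\end{proof}

\subsection{Comparison of the two likelihoods}
Multiply each $x_\mu$ by $u_{\mu1}$, which leaves $L$ unchanged. Then $x_\mu=\lambda_1w_1^*+y_\mu$, where the $y_\mu$ follow \eqref{eq:data} with the second spike only. The estimates below hold w.h.p., up to terms that vanish as $d\to\infty$.

\emph{A unit orthogonal to the strong spike.} On $(w_1^*)^\perp$, the empirical second moment matrix is bounded by $(1+\lambda_2^2)(1+\alpha^{-1/2})^2=1+O_\theta(\alpha^{-1/2})$ \cite{bgn}. For large $\alpha$, \eqref{eq:jensen} gives
\begin{equation}\label{eq:weak}
\max_{w\perp w_1^*}f(w)\le C_\theta/\alpha,
\end{equation}
where $C_\theta$ depends only on $\theta$.

\emph{An unconstrained unit.} Write $\ell(y)=\max_{|\tau|\le1}\{\tau y+H(\tau)\}-\log2$, where $H(\tau)\le C\sqrt{1-\tau}$ is the entropy of a sign with mean $\tau$. Then
\[
\max f=\max_{\tau\in[-1,1]^n}\Big\{\frac{|X^\top\tau|^2}{2n^2}+\frac1n\sum_\mu H(\tau_\mu)\Big\}-\log2 .
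\]
By symmetry we may assume that $t:=n^{-1}\sum_\mu(1-\tau_\mu)\le1$. By H\"older's inequality, the coordinate of $X^\top\tau/n$ along $w_1^*$ is $\lambda_1(1-t)+O(t^{3/4})$. The orthogonal part has norm at most $\alpha^{-1/2}+O(\sqrt t)$, because $|\tau-\mathbf 1|^2\le2nt$. The entropy term is $O(\sqrt t)$. The implied constants do not depend on $\lambda_1$. Since $-\lambda_1^2t/2+C\lambda_1t^{3/4}+C\sqrt t\le C'\lambda_1^{-2}$, we obtain
\begin{equation}\label{eq:strong}
\max f\le\frac{\lambda_1^2}2-\log2+\frac1{2\alpha}+O(\lambda_1^{-2}).
\end{equation}

\emph{Two units on the strong spike.} Put $v_\pm=w_1\pm w_2$, and define $p$ by $p/(1-p)=e^{(|v_-|^2-|v_+|^2)/2}$. Then
\[
\frac{p_W(x)}{\gamma(x)}=\frac{\cosh(v_+\cdot x)+\cosh(v_-\cdot x)}{e^{|v_+|^2/2}+e^{|v_-|^2/2}}\ge\frac12e^{v_+\cdot x-|v_+|^2/2}\Big(1-p+p\,e^{(v_--v_+)\cdot(x-v_+)-|v_--v_+|^2/2}\Big).
\]
Take $s$, $p$ and $\sigma\perp w_1^*,w_2^*$ from Lemma \ref{lem:cluster}. We realize this value of $p$ by choosing
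\[
v_+=\lambda_1w_1^*,\qquad v_-=\lambda'w_1^*+s\sigma,\qquad\lambda'=\Big(\lambda_1^2-s^2+2\log\frac p{1-p}\Big)^{1/2}.
\]
As $\lambda_1\to\infty$ we have $\lambda'-\lambda_1=O(1/\lambda_1)$. The function $y\mapsto\log(1-p+pe^y)$ is $1$-Lipschitz, so
\begin{equation}\label{eq:two}
\max L\ge\frac{\lambda_1^2}2-\log2+\frac A{5\alpha}-O(\lambda_1^{-1}).
\end{equation}

Choose $A=5(C_\theta+K+1)$, then $s$, then $\alpha$, and finally $\lambda_1$. By \eqref{eq:weak}--\eqref{eq:two},
\[
\max L\ge\max f+\max_{w\perp w_1^*}f(w)+\frac K\alpha .
\]
Since $L(W)\le f(w_1)+f(w_2)$ by Lemma \ref{lem:D}, this proves the inequality in Theorem \ref{thm:false}. It also shows that both columns of any maximizer satisfy $f(w_a)\ge\max_{w\perp w_1^*}f(w)+K/\alpha$. They lie in a ball on which $f$ is Lipschitz, so their overlaps with $w_1^*$ are bounded away from zero.\qed

\end{document}
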